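# Many Changepoints in Linear Relations: The Price of an Unknown Error Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear relation between $p$ error-prone covariates and an error-prone response is observed $n$ times, with $p$ fixed. The errors are independent and Gaussian, and their covariance is known up to a factor $\sigma^2$. The latent design is arbitrary apart from a polynomial bound. We test stability against at most $K$ changes at arbitrary locations, and measure the departure by the squared smallest singular value of the standardized error-free data matrix. If $\sigma^2$ is known, the detection boundary is $\sqrt n$ for every $K$. If it is unknown, every test loses a power of $K$. For one covariate and $K\le n/\log^3n$, the boundary is $\sqrt n\,K^{2/5}+K$ up to logarithmic factors. For two or more covariates and $K=o(n)$, it is $\sqrt{nK}$ up to a factor $n^{\epsilon}$, for every $\epsilon>0$. With at least three covariates and polynomially growing $K$, the latter boundary persists for bounded, asymptotically non-degenerate designs.

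## 1 Introduction and main aims

When input and output are both measured with error, scatter around a fitted relation can come from the instruments or from *changes of the relation*. The smallest singular value of the data matrix reacts to both. For a stable relation, its square divided by $n$ estimates the error variance (Gleser, 1981).

Pešta (2019) built changepoint tests from the smallest singular values of partial data matrices. They are *nuisance-parameter-free*; in particular, they do not use the error variance. His consistency theorem treats a single change that inflates the squared smallest singular value by much more than $\sqrt n$. For several changes he suggests segmentation methods, without a theory.

Our *main goal* is to determine how far such a guarantee can be extended by any test. The table gives the smallest detectable inflation with up to $K$ changes. It assumes independent Gaussian errors and takes the worst case over change locations and polynomially bounded designs.

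| Error variance | Covariates | Boundary | Sharp up to | Range |
|---|---|---|---|---|
| known | $p\ge1$ | $\sqrt n$ | constants | all $K\ge 1$ |
| unknown | $p=1$ | $\sqrt n\,K^{2/5}+K$ | powers of $\log n$ | $K\le n/\log^3n$ |
| unknown | $p\ge2$ | $\sqrt{nK}$ | $n^\epsilon$, any $\epsilon>0$ | $K=o(n)$ |

The first row is the classical signal detection rate (Baraud, 2002) and serves as a benchmark. The other two rows are our contribution. For $p\ge2$, comparing local and global smallest singular values is essentially optimal. For $p=1$, a different test improves the guarantee by a power of $K$, although the error variance is as hard to estimate as for $p\ge2$.

Minimax changepoint theory is available for means (Liu et al., 2021; Verzelen et al., 2023), covariances (Moen, 2024), and regression with exact covariates (Cho and Li, 2025). Hao et al. (2021) studied variance estimation under many changes in the mean. These results do not cover our model, in which the mean moves freely within a hyperplane and only the hyperplane is piecewise constant. Kukush and Tsaregorodtsev (2016) gave a goodness-of-fit test for errors-in-variables models with an unknown error scale. We know of no earlier detection boundary for such models with a growing number of changes.

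Several tools are borrowed. Exchanging noise variance for random signal is a standard source of lower bounds (Cai and Jin, 2010; Carpentier and Verzelen, 2019; Aronow and Lopatto, 2026). Moment matching by duality follows Lepski et al. (1999). Bounding a divergence through the overlap of two random sets is familiar from Arias-Castro et al. (2008). Our test for $p=1$ rejects when no parameter value is acceptable, as in Anderson and Rubin (1949). The new ingredients are the acceptance rule of that test and two multiscale constructions that imitate extra noise with few changes. One of them uses random Cantor sets of dimension $1/2$.

### 1.1 Outline

Section 2 sets up the problem. Section 3 gives spectral bounds and the benchmark. Section 4 contains the tests and the matching lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Many changepoints in errors-in-variables

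We consider the *functional errors-in-variables* model
$$
X_{i,\bullet}=Z_{i,\bullet}+\Theta_{i,\bullet},\qquad Y_i=Z_{i,\bullet}\beta_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{$\mathcal M$}
$$
The rows $Z_{i,\bullet}$ of $Z\in\mathbb R^{n\times p}$ and the slopes $\beta_i\in\mathbb R^p$ are unknown constants. An index $i$ with $\beta_i\ne\beta_{i+1}$ is a *changepoint*. No minimal spacing is imposed.

Throughout, $p$ is fixed, $d=p+1$, and $L=\log n$. The integer $K\in[1,n)$ and the threshold $r>0$ may depend on $n$, and limits are taken as $n\to\infty$.

### 2.1 Assumptions

**Assumption E.** The vectors $[\Theta_{i,\bullet},\varepsilon_i]$ are independent $\mathsf N(0,\sigma^2\Sigma)$, with a known positive definite $\Sigma$ and an unknown $\sigma^2>0$.

The whitened data are then
$$
W:=[X,Y]\Sigma^{-1/2}=M+\sigma G,
$$
where $M$ is non-random and $G$ has independent standard normal entries. Between two changepoints, the rows of $M$ lie in a common hyperplane through the origin.

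**Assumption B.** $\max_i\|M_{i,\bullet}\|\le n\sigma$.

No rank condition is placed on $Z$. Designs of the kind assumed by Pešta (2019) are treated in Subsection 4.3.

### 2.2 Hypotheses

Define the *misfit*
$$
\varrho:=\sigma^{-2}\lambda_{\min}(M^\top M).
$$
It is the squared Frobenius distance from $M/\sigma$ to the matrices whose rows lie in one hyperplane. We test
$$
\beta_1=\dots=\beta_n \tag{$\mathcal H_0$}
$$
against
$$
\text{there are at most $K$ changepoints, and }\varrho\ge r. \tag{$\mathcal H_A$}
$$
The *minimax risk* is
$$
\mathcal R_n(K,r):=\inf_{\varphi}\Big\{\sup_{\mathcal H_0}\mathsf E\varphi+\sup_{\mathcal H_A}\mathsf E(1-\varphi)\Big\}.
$$
The infimum is over all tests, and the suprema are over all parameters satisfying Assumptions E and B.

For orientation, take $p=1$, $\Sigma=I_2$, and one change of size $\delta\to0$ at a fixed fraction of the sample. Under Pešta's design assumption, $\varrho\asymp n\delta^2$. His changepoint assumption then reduces to $\sqrt n\,\delta^2\to\infty$, that is, to $\varrho/\sqrt n\to\infty$.

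## 3 Spectral benchmark

For a set $I$ of rows, put $\lambda(I)=\lambda_{\min}(W_I^\top W_I)$ and $\varrho(I)=\sigma^{-2}\lambda_{\min}(M_I^\top M_I)$. Write $\lambda_n$ for $\lambda(\{1,\dots,n\})$.

Given a length $h$, cut the sample into $N=\lfloor n/h\rfloor$ consecutive *blocks* $I_1,\dots,I_N$ and fewer than $h$ leftover rows. A block is *clean* if the slope is constant on it. At most $K$ blocks are not clean. Set
$$
\hat\sigma_h^2:=\operatorname{median}_{j\le N}\lambda(I_j)/h,\qquad c_0:=12d^2.
$$

**Proposition 3.1 (Spectral bounds).** *Let Assumption E hold. For every set $I$ of rows, there is a variable $\zeta_I\ge0$, a function of $G_I$, with $\mathsf E\zeta_I\le3d^2\sqrt{|I|}$ and*
$$
\tfrac12\varrho(I)-\zeta_I\le\sigma^{-2}\lambda(I)-|I|\le\tfrac32\varrho(I)+\zeta_I. \tag{3.1}
$$
*If $K=o(N)$, then $\mathsf P(|\hat\sigma_h^2/\sigma^2-1|\le c_0h^{-1/2})\to1$ uniformly over models with at most $K$ changepoints.*

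**Proposition 3.2 (Known variance).** *Let Assumptions E and B hold, and restrict both hypotheses to $\sigma=1$. For every $K\ge1$, the minimax risk tends to $0$ if $r/\sqrt n\to\infty$, and to $1$ if $r/\sqrt n\to0$.*

## 4 Detection without the error variance

### 4.1 Two or more covariates

The *spectral test* rejects when
$$
\lambda_n>n\hat\sigma_h^2\,(1+2c_0h^{-1/2}). \tag{4.1}
$$

**Theorem 4.1 (Several covariates).** *Let Assumptions E and B hold.*

*(a) Let $p\ge1$, $K=o(n)$, and $r/\sqrt{nK}\to\infty$. Then $\mathcal R_n(K,r)\to0$. This is achieved by (4.1) with any $h\to\infty$ such that $h=o(n/K)$ and $n/\sqrt h=o(r)$.*

*(b) Let $p\ge2$, and fix $\epsilon>0$. If $r\le n^{-\epsilon}\sqrt{nK}$, then $\mathcal R_n(K,r)\to1$.*

### 4.2 One covariate

Let $p=1$, and put
$$
h=\lceil L^2+nK^{-6/5}L^{-1}\rceil,\qquad \kappa=\sqrt N\,L^3 .
$$
A *candidate* is a pair $(v,s)$, where $v\in\mathbb R^2$ is a unit vector with angle in $2\pi n^{-2}\mathbb Z$, and $s$ is an integer power of $1+1/n$. It proposes a stable line with normal $v$ and error variance $s$.

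Let $x=Wv^\perp/\sqrt s$ and $y=Wv/\sqrt s$ be the coordinates along and across that line. Write $x_j,y_j\in\mathbb R^h$ for their restrictions to $I_j$, and define
$$
F_j=\mathbb 1\{\|x_j\|^2>h\},\qquad T_j=\frac{\|y_j\|^2-h}{\sqrt h},\qquad U_j=\frac{\langle x_j,y_j\rangle}{\|x_j\|},
$$
$$
Q_j=T_j^2-\frac{4T_j}{\sqrt h}-2,\qquad V_j=U_j^2-\frac{\|y_j\|^2}{h}.
$$
The candidate is *accepted* if all of the following hold:

1. $|\hat\sigma_h^2/s-1|\le c_0h^{-1/2}$;
2. $\|y\|^2\le n+L\sqrt n$ and $\max_j\max(|T_j|,|U_j|)\le L$;
3. $\sum_jF_j\ge N\,\mathsf P(\chi_h^2>h)-\kappa$;
4. each of $|\sum_jQ_j|$, $|\sum_jF_jQ_j|$, and $|\sum_jV_j|$ is at most $\kappa$.

The test rejects $\mathcal H_0$ when no candidate is accepted.

**Theorem 4.2 (One covariate).** *Let $p=1$, let Assumptions E and B hold, and put $r_n^*=\sqrt n\,K^{2/5}+K$.*

*(a) If $K\le n/L^3$ and $r\ge L^2r_n^*$, then $\mathcal R_n(K,r)\to0$. This is achieved by the test above.*

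*(b) If $r\le L^{-7}r_n^*$, then $\mathcal R_n(K,r)\to1$.*

Here is an informal account of the exponent. Let $\sigma=1$. A stable line can explain the data only with an inflated variance $1+b$, where $b\gtrsim\varrho/n$. In units of the fluctuation of one block, this excess is $a\approx b\sqrt h$. The excess must also appear along the line, which requires signal in at least about $Na$ blocks.

Each of these blocks contains a change, has correlated coordinates, or lacks the excess across the line. The last defect is the hardest to see, and it becomes visible when $Na\cdot a^2\gg\sqrt N$. Balancing this with $Na\approx K$ gives $N\approx K^{6/5}$ and $nb\approx\sqrt n\,K^{2/5}$.

### 4.3 Regular designs and variance estimation

The lower bounds above use weak designs, which violate the design assumption of Pešta (2019). With one additional covariate, they hold for designs that satisfy it.

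**Corollary 4.3 (Regular designs).** *Let Assumption E hold, fix $\epsilon>0$, and let $K\ge n^\epsilon$. There are a constant $C$, a positive definite matrix $\Delta$, and a sequence $\delta_n\to0$ with the following property. Restrict both hypotheses to*
$$
1\le\sigma^2\le2,\qquad \max_i\|Z_{i,\bullet}\|\le C,\qquad \max_{k\le n}\Big\|\sum_{i\le k}Z_{i,\bullet}^\top Z_{i,\bullet}-k\Delta\Big\|\le n\delta_n .
$$
*Then the minimax risk still tends to $1$ if $p\ge3$ and $r\le n^{-\epsilon}\sqrt{nK}$, or if $p=2$ and $r\le L^{-7}r_n^*$.*

The gain for $p=1$ does not come from a better variance estimator. The median in Proposition 3.1 is nearly optimal in every dimension.

**Corollary 4.4 (Variance estimation).** *Let $p\ge1$, fix $\epsilon>0$, and let $K\ge n^\epsilon$. Every estimator $\tilde\sigma^2$ satisfies*
$$
\sup\mathsf P\big(|\tilde\sigma^2/\sigma^2-1|\ge n^{-\epsilon}\sqrt{K/n}\big)\ge\tfrac12-o(1),
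$$
*where the supremum is over models with at most $K$ changepoints that satisfy Assumptions E and B.*

## 5 Conclusions

For a bounded number of changes, ignorance of the error variance does not affect the worst-case detection rate in the Gaussian model. For a growing number it costs a power of $K$, and the power depends on whether there is one covariate or several. The lower bounds apply to all tests, including every segmentation scheme, and to every error class that contains the Gaussian laws.

The upper bounds are asymptotic, are proved for independent Gaussian errors, and use a block length chosen from a bound on $K$. The lower bounds use regimes as short as one observation. We have not determined the effect of a minimal spacing, the exact subpolynomial factors, or the boundary over regular designs for $p\le2$.

## Appendix A: Proofs

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and do not depend on $n$ or on the unknown parameters.

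### A.1 Spectral bounds

**Proof of Proposition 3.1.** Take $\sigma=1$, and let $\Pi$ project onto the column space of $M_I$. For every unit vector $v$,
$$
2|\langle M_Iv,G_Iv\rangle|\le\tfrac12\|M_Iv\|^2+2\|\Pi G_I\|_F^2 .
$$
Expanding $\|W_Iv\|^2$ and minimizing over $v$ gives (3.1) with
$$
\zeta_I=2\|\Pi G_I\|_F^2+\big\|G_I^\top G_I-|I|I_d\big\|_F .
$$
Moreover, $\mathsf E\zeta_I\le2d^2+\sqrt{|I|d(d+1)}\le3d^2\sqrt{|I|}$.

A clean block has $\varrho(I_j)=0$. By Markov's inequality, it satisfies $|\lambda(I_j)-h|\le c_0\sqrt h$ with probability at least $3/4$. The blocks are independent, $N-o(N)$ of them are clean, and $N\to\infty$. Hence more than half of all blocks satisfy this bound with probability tending to one. ∎

This proof uses only that the rows of a clean block lie in a hyperplane.

**Proof of Proposition 3.2.** For the first claim, reject when $\lambda_n>n+r/4$ and apply (3.1).

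For the second, we fix coordinates that serve in all the lower bounds. A hyperplane corresponds to a slope $\beta\in\mathbb R^p$ exactly when it does not contain $v_*=[0,\dots,0,1]\Sigma^{-1/2}$. Choose orthonormal coordinates in which no coordinate of $v_*$ vanishes. Then every coordinate hyperplane corresponds to a slope. Also, a Gaussian row with independent coordinates, each non-degenerate or zero, is almost surely not a non-zero multiple of $v_*$. It can therefore form a regime of length one.

Choose $b$ with $r=o(nb)$ and $nb^2\to0$. In the first half of the sample, give coordinates $2,\dots,d$ independent $\mathsf N(0,b)$ means. In the second half, do so for coordinate $1$. Set all other means to zero. There is one changepoint, and $M^\top M/(nb)\to I_d/2$ in probability. So $\mathcal H_A$ and Assumption B hold with probability tending to one. The Kullback–Leibler divergence of this mixture from the null model $M=0$ is $O(nb^2)\to0$. ∎

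### A.2 Upper bounds

**Proof of Theorem 4.1(a).** A suitable $h$ exists because $\max(1,n^2/r^2)=o(n/K)$. Take $\sigma=1$. By Proposition 3.1, with probability tending to one, the right-hand side of (4.1) lies between $n+\frac12c_0n/\sqrt h$ and $n+4c_0n/\sqrt h$.

Under $\mathcal H_0$, we have $\lambda_n\le n+O_{\mathsf P}(\sqrt n)$ and $\sqrt n=o(n/\sqrt h)$. Under $\mathcal H_A$, we have $\lambda_n\ge n+r/2-O_{\mathsf P}(\sqrt n)$ and $n/\sqrt h=o(r)$. All bounds are uniform. ∎

**Proof of Theorem 4.2(a).** Here $h\ge L^2$ and $K=o(N)$. Call an event *overwhelming* if its complement has probability at most $Ce^{-cL^2}$. We use Birgé (2001, Lemma 8.1): for a chi-square variable with non-centrality $\lambda\ge0$ and every $t>0$,
$$
\mathsf P\big(|\chi_k^2(\lambda)-k-\lambda|>2\sqrt{(k+2\lambda)t}+2t\big)\le2e^{-t}. \tag{A.1}
$$

We also use a concentration fact. Suppose that $|T_j|,|U_j|\le CL$ overwhelmingly for every $j$, and that the second moments of $Q_j$ and $V_j$ are bounded by a power of $n$. Then, overwhelmingly,
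$$
\textstyle\sum_j F_j,\ \sum_j Q_j,\ \sum_j F_jQ_j,\ \sum_j V_j\ \text{ are within $\kappa$ of their means.} \tag{A.2}
$$
To see this, truncate the independent summands at $CL^2$ and apply Hoeffding's inequality. By Cauchy–Schwarz, the truncation changes the mean of each sum by $o(1)$.

*Null hypothesis.* Let $(v,s)$ be a candidate nearest to the true normal and variance. Assumption B gives $\|Mv\|\le\pi\sigma n^{-1/2}$. Replacing $(M,\sigma^2)$ by $(M(I_2-vv^\top),s)$ therefore costs $O(1/n)$ in Kullback–Leibler divergence.

After this replacement, $y$ is standard normal and independent of $x$. Hence $U_j\sim\mathsf N(0,1)$,
$$
\mathsf EQ_j=\mathsf EF_jQ_j=\mathsf EV_j=0,\qquad \mathsf EF_j\ge\mathsf P(\chi^2_h>h).
$$
By Proposition 3.1, (A.1), and (A.2), the candidate is accepted with probability tending to one.

*Alternative hypothesis.* Rescale the data and the grid so that $\sigma=1$. By Proposition 3.1, with probability tending to one, condition 1 excludes all candidates except the $O(n^3)$ candidates with $|s-1|\le3c_0h^{-1/2}$. It suffices to show that each fixed candidate of this kind is overwhelmingly rejected.

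Write $s=1+b$. Let $\xi_j,\eta_j$ be the means of $\sqrt s\,x_j$ and $\sqrt s\,y_j$, and put
$$
\gamma_j=\|\eta_j\|^2/\sqrt h,\qquad a=(h+2)b/\sqrt h .
$$

*Step 1: the variance is inflated.* The variable $s\|y\|^2$ is stochastically at least $\chi^2_n(r)$, and $r\ge L^2\sqrt n$. By (A.1), it overwhelmingly exceeds $n+3r/4$. So condition 2 overwhelmingly fails unless $b\ge r/(2n)$, which we now assume. Then
$$
Na\ge\frac{r}{4\sqrt h},\qquad \sqrt N a^3\ge c\,r^3hn^{-5/2}\ge cL^5 .
$$
Also $K\sqrt h\le K(L+1)+\sqrt nK^{2/5}=o(r)$. Therefore
$$
0<a\le C,\qquad K=o(Na),\qquad\kappa=o(Na^3). \tag{A.3}
$$

*Step 2: reduction to expectations.* By (A.1), $|sT_j-\gamma_j|\le\gamma_j/2+CL$ overwhelmingly. So either condition 2 overwhelmingly fails, or all $\gamma_j\le CL$. In the latter case $\|\eta_j\|^2\le Ch$, and overwhelmingly
$$
\frac12\le\frac{s\|x_j\|^2}{h+\|\xi_j\|^2}\le2,\qquad
\Big|\sqrt s\,U_j-\frac{\langle\xi_j,\eta_j\rangle}{\sqrt s\,\|x_j\|}\Big|\le CL .
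$$
So again either condition 2 overwhelmingly fails, or $|\langle\xi_j,\eta_j\rangle|\le CL(h+\|\xi_j\|^2)^{1/2}$ for all $j$.

In the remaining case (A.2) applies. It is thus enough to derive a contradiction from the assumption that the *expectations* of the four sums satisfy conditions 3 and 4 with $2\kappa$ in place of $\kappa$.

*Step 3: the expectations.* The first two moments of the non-central chi-square law give
$$
s^2\,\mathsf EQ_j=(\gamma_j-a)^2-\frac{2a^2}{h+2}. \tag{A.4}
$$

Put $\omega_j=\mathsf EF_j-\mathsf P(\chi_h^2>hs)\in[0,1]$ and $\Omega=\sum_j\omega_j$. Let $J$ be Poisson with mean $\|\xi_j\|^2/2$, and let $f_k$ be the $\chi_k^2$ density. Since $s\|x_j\|^2\sim\chi^2_{h+2J}$,
$$
\omega_j=\mathsf E\sum_{l=1}^J2f_{h+2l}(hs),
$$
where the inner sum is at most one. By Stirling's formula, $f_k\le C/\sqrt h$ for $k\ge h$. Likewise, $f_k(z)\ge c/\sqrt h$ for $h\le k\le h+2\sqrt h$ and $h\le z\le h+3c_0\sqrt h$. Consequently,
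$$
\omega_j\asymp\mathsf E\min(J/\sqrt h,1),\qquad \mathsf P(h<\chi_h^2\le hs)\ge ca. \tag{A.5}
$$

Let $\bar\xi_j$ be a unit vector along $\xi_j$, chosen arbitrarily if $\xi_j=0$. The squared component of $\sqrt s\,x_j$ along $\bar\xi_j$ is $\chi^2_{1+2J}$. Hence the expected squared cosine between $x_j$ and $\bar\xi_j$ is $\mathsf E\{(1+2J)/(h+2J)\}$. By rotational symmetry,
$$
\mathsf E\frac{x_jx_j^\top}{\|x_j\|^2}=\frac{1-\psi_j}{h}I_h+\psi_j\bar\xi_j\bar\xi_j^\top,\qquad\psi_j=\mathsf E\frac{2J}{h+2J}.
$$
Since $x_j$ and $y_j$ are independent,
$$
s\,\mathsf EV_j=\psi_j\big(\langle\eta_j,\bar\xi_j\rangle^2-\|\eta_j\|^2/h\big).
$$
By (A.5), $c\,\omega_j/\sqrt h\le\psi_j\le C\omega_j$. On a clean block, either $\xi_j=0$ and $\omega_j=\psi_j=0$, or $\eta_j$ is a multiple of $\xi_j$. Hence
$$
\mathsf EV_j\ge c\,\omega_j\gamma_j\ \text{ on clean blocks},\qquad \mathsf EV_j\ge-C\omega_j\gamma_j\ \text{ on all blocks}. \tag{A.6}
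$$

*Step 4: contradiction.* Condition 3, (A.5), and (A.3) give $\Omega\ge cNa$. Thus $K=o(\Omega)$ and $\kappa=o(a^2\Omega)$.

Since $F_j$ and $Q_j$ are independent, condition 4 gives $|\sum_j\omega_j\mathsf EQ_j|\le4\kappa$. By (A.4),
$$
\sum_j\omega_j(\gamma_j-a)^2\le2a^2\Omega/h+4s^2\kappa=o(a^2\Omega).
$$
Cauchy–Schwarz now yields $\sum_j\omega_j|\gamma_j-a|=o(a\Omega)$.

The blocks that are not clean have total weight at most $K=o(\Omega)$. So the sum of $\omega_j\gamma_j$ is $o(a\Omega)$ over those blocks and $(1+o(1))a\Omega$ over the clean ones. By (A.6), $\sum_j\mathsf EV_j\ge c\,a\Omega>2\kappa$. This contradicts condition 4. ∎

### A.3 Tools for the lower bounds

Both constructions use a prior $\Pi_0$ on $M$ with $\sigma^2=1+b$, and a prior $\Pi_1$ with $\sigma^2=1$, where $0<b\le1$.

**Lemma A.1.** *Suppose that, with probability tending to one, Assumption B holds under both priors, $\mathcal H_0$ holds under $\Pi_0$, and there are at most $K$ changepoints under $\Pi_1$. Suppose also that the total variation distance between the two marginal laws of $W$ tends to zero. Then $\mathcal R_n(K,r)\to1$ whenever $r=o(nb)$.*

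*Proof.* Pass to subsequences. If $nb=O(\sqrt n)$, Proposition 3.2 applies. Suppose that $nb/\sqrt n\to\infty$. By (3.1), the event $\lambda_n\ge n+0.9\,nb$ has probability tending to one under the null mixture, and hence also under the other mixture. The upper bound in (3.1) then gives $\Pi_1(\varrho\ge nb/2)\to1$. So the priors concentrate on $\mathcal H_0$ and $\mathcal H_A$, and no test separates their mixtures. ∎

Call a vector $u$ with entries in $[-\frac12,\frac12]$ a *profile*. Let $\ell_u$ be the density of $\mathsf N(0,\operatorname{diag}(1+u_t))$ with respect to the standard normal law. In the corresponding $L^2$ space, a Gaussian integral gives
$$
\mathcal K(u,u'):=\langle\ell_u,\ell_{u'}\rangle=\prod_t(1-u_tu_t')^{-1/2}=\sum_\alpha q_\alpha u^\alpha u'^\alpha,\qquad 0<q_\alpha\le1,
$$
where $\alpha$ runs over multi-indices. For random profiles $u,v$, it follows that
$$
\|\mathsf E\ell_u-\mathsf E\ell_v\|^2=\sum_\alpha q_\alpha(\mathsf Eu^\alpha-\mathsf Ev^\alpha)^2. \tag{A.7}
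$$

Let $u'$ be an independent copy of $u$. If $u\ge0$, $z\ge1$, and $z\max_tu_t^2\le\frac12$, then
$$
\sum_{|\alpha|>m}q_\alpha(\mathsf Eu^\alpha)^2\le z^{-m-1}\,\mathsf E\mathcal K(\sqrt z\,u,\sqrt z\,u')\le z^{-m-1}\,\mathsf Ee^{z\langle u,u'\rangle}. \tag{A.8}
$$

Finally, if $p_0,p_1$ are densities with respect to a probability measure and $p_1\ge\frac12$, then
$$
\mathrm{KL}(p_0\,\|\,p_1)\le\int\frac{(p_0-p_1)^2}{p_1}\le2\|p_0-p_1\|^2. \tag{A.9}
$$
The blocks will be independent under each prior. Their divergences therefore add, and Pinsker's inequality bounds the total variation distance.

### A.4 Lower bound for several covariates

Fix an integer $m\ge1$, and let $h=2^D$. An *atom* is a vector in $\mathbb R^h\times\mathbb R^h$ of the form $(e_I,0)$ or $(0,e_I)$, where $I$ is a dyadic interval and $e_I=|I|^{-1/2}\mathbb 1_I$. Two atoms are *separated* if their intervals are disjoint or one of the intervals is a singleton.

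Let $\mathcal A$ be the set of linear combinations, with coefficients in $[0,1]$, of at most $m$ pairwise separated atoms. Singleton atoms may be repeated. The set $\mathcal A$ is compact and contains $0$.

**Lemma A.2.** *There is a constant $c_m\in(0,\frac12]$ with the following property. Put $a_0=c_m(D+4)^{-m^2}$ and $w=a_0h^{-1/2}\mathbf 1\in\mathbb R^{2h}$. There are random elements $u^0,u^1$ of $\mathcal A$ such that $\mathsf P(u^1=0)\ge\frac12$, and $u^1$ and $u^0+w$ have the same moments up to order $m$.*

*Proof. Step 1: separating atoms.* Two dyadic intervals are disjoint or nested. If $J\subseteq I$ and $|I|=2^k|J|$, then
$$
e_I=\sum_{l=1}^k2^{-l/2}e_{I^{(l)}}+2^{-k/2}e_J,
$$
where the $I^{(l)}$ are dyadic subintervals of $I$ disjoint from $J$. The coefficients in the sum total less than $3$. If $J$ has halves $J'$ and $J''$, then
$$
e_J\otimes e_J=\tfrac12(e_{J'}\otimes e_{J''}+e_{J''}\otimes e_{J'})+\tfrac12(e_{J'}\otimes e_{J'}+e_{J''}\otimes e_{J''}).
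$$
Iterating on the last bracket down to singletons gives total weight at most $D+1$.

Hence the tensor product of any two atoms is a non-negative combination of products of separated atoms, with total weight at most $D+4$. This operation only shrinks intervals, and shrinking preserves separation. Apply it to each pair of positions in turn. A product of $k\le m$ atoms then becomes a combination of pairwise separated products, with total weight at most $(D+4)^{m^2}$.

*Step 2: a polynomial inequality.* Let $P(u)=\sum_{k=1}^mP_k(u,\dots,u)$, with symmetric $k$-linear forms $P_k$, and put $\|P\|=\max_{\mathcal A}|P|$.

For pairwise separated atoms $e_1,\dots,e_k$, the polynomial $\theta\mapsto P(\sum_i\theta_ie_i)$ is bounded by $\|P\|$ on $[0,1]^k$. Its coefficient of $\theta_1\cdots\theta_k$ is $k!\,P_k(e_1,\dots,e_k)$. By equivalence of norms, this coefficient is at most $C_m\|P\|$ in absolute value. By Step 1, $|P_k|\le C_m(D+4)^{m^2}\|P\|$ on all tuples of atoms.

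Each $u\in\mathcal A$ is a combination of atoms of total weight at most $m$, and $w$ is one of total weight $2a_0\le1$. Expanding by multilinearity gives
$$
\delta:=\max_{u\in\mathcal A}|P(u+w)-P(u)|\le C_m'a_0(D+4)^{m^2}\|P\|\le\tfrac12\|P\|, \tag{A.10}
$$
provided that $c_m$ is small enough.

*Step 3: duality.* Let $\Phi(u)$ list the monomials of degrees $1,\dots,m$. The lemma says that the compact convex sets $\frac12\operatorname{conv}\Phi(\mathcal A)$ and $\operatorname{conv}\Phi(\mathcal A+w)$ intersect. If they do not, some $P$ as in Step 2 satisfies
$$
0\le\tfrac12\max_{\mathcal A}P<\min_{u\in\mathcal A}P(u+w).
$$
Then $P>-\delta$ on $\mathcal A$, and $\max_{\mathcal A}P<2P(w)\le2\delta$. Thus $\|P\|<2\delta$, which contradicts (A.10). ∎

**Proof of Theorem 4.1(b).** If $K<n^\epsilon$, then $r=o(\sqrt n)$ and Proposition 3.2 applies. Let $K\ge n^\epsilon$, and fix $m>1/\epsilon$. Let $h$ be the smallest power of two with $h\ge(2m+1)n/K$. Put
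$$
R=n^{-1/(2m)},\qquad b=Ra_0/\sqrt h .
$$

Under $\Pi_\iota$, $\iota\in\{0,1\}$, draw an independent copy of $u^\iota$ for each block. Give the first two coordinates of the block independent centered normal means with variances $Ru^\iota$. On leftover rows these means are zero. All other coordinates have mean zero under $\Pi_0$ and independent $\mathsf N(0,b)$ means under $\Pi_1$. The corresponding observations are $\mathsf N(0,1+b)$ under both mixtures.

Since $d\ge3$, the last column of $M$ vanishes under $\Pi_0$, so $\mathcal H_0$ holds. Assumption B holds with probability tending to one under both priors.

To count changes under $\Pi_1$, cut each block at the endpoints of its atoms. This gives at most $2m+1$ pieces. A piece with more than one row meets at most one atom, so one of the first two columns of $M$ vanishes on it. Hence there are at most $(2m+1)N\le K$ changepoints.

On a block, the first two coordinates have densities $p_0=\mathsf E\ell_{R(u^0+w)}$ and $p_1=\mathsf E\ell_{Ru^1}\ge\frac12$. Both profiles have Euclidean norm at most $R(m+1)$. Lemma A.2, (A.7), and (A.8) with $z^{-1}=2R^2(m+1)^2$ give
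$$
\|p_0-p_1\|^2\le C_mR^{2m+2}.
$$
The leftover rows contribute at most $hb^2\le R^2$ to the divergence. By (A.9), the total divergence is at most $2C_mnR^{2m+2}+R^2\to0$.

Finally, $nb\ge c\,n^{-1/(2m)}L^{-m^2}\sqrt{nK}$ with $c=c(m)$. So $r=o(nb)$, and Lemma A.1 applies. ∎

### A.5 Lower bound for one covariate

**Proof of Theorem 4.2(b).** Put $m=\lceil L\rceil$ and $R=m^{-3}$. Choose $h=4^D$ and $a$ as follows:

- If $K\le n^{5/6}$, let $h$ be the largest power of four not exceeding $nK^{-6/5}$, and let $a=K^{-1/5}L^{-6}$.
- If $K>n^{5/6}$, let $h=1$ and $a=Kn^{-1}L^{-6}$.

Set $b=a/\sqrt h$ and $\mu=2m^5a\to0$. Then
$$
nb\ge\tfrac12L^{-6}r_n^*,\qquad N\mu=o(K),\qquad Na^6\le4L^{-36}\ \text{ if }h>1. \tag{A.11}
$$

*Step 1: random Cantor sets.* Start from a block. At each of $D$ stages, split every retained interval into four equal parts and retain two of them, uniformly and independently. The resulting set $S$ has $\sqrt h$ points, and $\mathsf P(t\in S)=h^{-1/2}$ for every $t$.

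For an independent copy $S'$, the overlap $|S\cap S'|$ is generation $D$ of a Galton–Watson process. Its offspring probabilities are $\frac16,\frac23,\frac16$ on $\{0,1,2\}$, so its generating function maps $1+x$ to $1+x(1+x/6)$. Start from $x=e^{9/m^2}-1$. Since $Dx\to0$, the first $D$ iterates stay below $1+2x$. Hence
$$
\mathsf E\exp(9m^{-2}|S\cap S'|)\le2. \tag{A.12}
$$

*Step 2: the first coordinate.* Markov's polynomial inequality states that $|P'(0)|\le2m^2\max_{[0,1]}|P|$ for polynomials of degree at most $m$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$, of total variation at most $2m^2$, with
$$
\int\theta\,d\nu=1,\qquad\int\theta^k\,d\nu=0\quad(2\le k\le m).
$$

For each sign, let $\theta_1,\dots,\theta_J$ be a Poisson process with intensity $(a/R)\nu^\pm$, so that $\mathsf EJ\le\mu$. With independent Cantor sets $S_1,S_2,\dots$, put
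$$
\tilde u^\pm=R\sum_{l\le J}\theta_l\mathbb 1_{S_l},\qquad u^\pm=\tilde u^\pm\,\mathbb 1\{J\le m^2\}.
$$
The entries of $u^\pm$ lie in $[0,1/m]$. The joint cumulant of $\tilde u^\pm_{t_1},\dots,\tilde u^\pm_{t_k}$ is
$$
aR^{k-1}\int\theta^k\,d\nu^\pm\cdot\mathsf P(t_1,\dots,t_k\in S).
$$
Therefore $\tilde u^+$ and $b\mathbf 1+\tilde u^-$ have the same moments up to order $m$.

Each monomial of degree at most $m$ in these vectors is at most $(1+RJ)^m\le e^J$. Truncation thus changes its mean by at most $\mathsf Ee^J\mathbb 1\{J>m^2\}\le e^{-2m^2}$. There are at most $(h+1)^m\le e^{2m^2}$ such monomials. Their contribution to (A.7) is at most $4e^{-2m^2}$.

For two independent copies $u,u'$ of $u^\pm$, the product $\langle u,u'\rangle$ is at most $R^2$ times a sum of at most $m^4$ overlaps. Jensen's inequality and (A.12) give
$$
\mathsf E\big[e^{9\langle u,u'\rangle}\mid J,J'\big]\le2. \tag{A.13}
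$$
Adding $b\mathbf 1$ to both vectors increases their inner product by at most $a^2+2a/m=o(1)$. Using (A.8) with $z=9>e^2$, we obtain
$$
\|\mathsf E\ell_{u^+}-\mathsf E\ell_{b\mathbf 1+u^-}\|^2\le Cn^{-2}. \tag{A.14}
$$

*Step 3: the second coordinate.* Call a block *active* if $1\le J\le m^2$ in the construction of $u^+$. On an inactive block, $u^+=0$, and we put $g=b\mathbf 1$.

Partition an active block into the singletons of $\bigcup_{l\le J}S_l$ and the maximal 4-adic intervals disjoint from this union. Let $\Gamma$ be the sum of $\sqrt{|I|}$ over the pieces $I$.

If $D\ge1$, every piece is a child of an interval retained in one of the $J$ constructions. In one construction, the children of the $2^k$ intervals retained at stage $k<D$ contribute at most
$$
2^k\cdot4\cdot2^{D-k-1}=2\sqrt h
$$
to $\Gamma$. Since $J\le m^2$ and $D\le m$, we get $\Gamma\le2m^3\sqrt h$. This also holds for $D=0$.

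Select *one* piece $I$, with probability $\sqrt{|I|}/\Gamma$, and put $g=b\,\Gamma|I|^{-1/2}\mathbb 1_I$. With $\bar g=(g-b\mathbf 1)/(1+b)$, we have
$$
\mathsf E\big[\bar g\mid J,(\theta_l),(S_l)\big]=0,\qquad\|\bar g\|\le3m^3a. \tag{A.15}
$$
Moreover, $\bar g=0$ on inactive blocks, and $\bar g=0$ always if $h=1$.

*Step 4: the priors.* Repeat the construction independently on each block. Given the profiles, draw all means independently:

- Under $\Pi_0$, the first coordinate has $\mathsf N(0,u_t^-)$ means and the second has mean zero.
- Under $\Pi_1$, the two coordinates have $\mathsf N(0,u_t^+)$ and $\mathsf N(0,g_t)$ means.

On leftover rows take $u_t^\pm=0$ and $g_t=b$. Then $\mathcal H_0$ holds under $\Pi_0$, and Assumption B holds with probability tending to one under both priors.

Under $\Pi_1$, the first column of $M$ vanishes outside the active blocks. In an active block, the second column vanishes outside the selected piece. That piece is either a single row or an interval on which the first column vanishes. Each active block therefore accounts for at most four changepoints. Their expected total is at most $4N\mu=o(K)$, so there are at most $K$ with probability tending to one.

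*Step 5: the divergence.* On a block, use the reference law $\mathsf N(0,I_h)\otimes\mathsf N(0,(1+b)I_h)$. After rescaling the second coordinate, the two densities are
$$
p_0=\mathsf E\ell_{b\mathbf 1+u^-}\otimes1,\qquad p_1=\mathsf E[\ell_{u^+}\otimes\ell_{\bar g}]\ge1-\mu\ge\tfrac12 .
$$
For independent copies $(u,\bar g)$ and $(u',\bar g')$ of $(u^+,\bar g)$,
$$
\|p_1-\mathsf E\ell_{u^+}\otimes1\|^2=\mathsf E\big[\mathcal K(u,u')\{\mathcal K(\bar g,\bar g')-1\}\big]. \tag{A.16}
$$
The terms with $|\alpha|=k$ in the series for $\mathcal K(\bar g,\bar g')$ total at most $(\|\bar g\|\|\bar g'\|)^k$ in absolute value. Hence
$$
\big|\mathcal K(\bar g,\bar g')-1-\tfrac12\langle\bar g,\bar g'\rangle\big|\le2(3m^3a)^4\,\mathbb 1\{\text{both copies are active}\}.
$$
By (A.15), the term $\frac12\langle\bar g,\bar g'\rangle$ contributes nothing to (A.16). Since $\mathcal K(u,u')\le e^{\langle u,u'\rangle}$, (A.13) bounds (A.16) by
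$$
4(3m^3a)^4\mu^2\le Cm^{22}a^6 .
$$
If $h=1$, then (A.16) is zero.

Combine this with (A.14), (A.9), and (A.11), and add $hb^2=a^2$ for the leftover rows. The total divergence is at most
$$
C(n^{-1}+m^{22}L^{-36}+a^2)\to0 .
$$
Since $r=o(nb)$ by (A.11), Lemma A.1 completes the proof. ∎

### A.6 Corollaries

**Proof of Corollary 4.3.** For $p\ge3$, use the two-coordinate construction of A.4. For $p=2$, use that of A.5. As $K\ge n^\epsilon$, in both cases $nb/\sqrt n\to\infty$ and $L=o(\min(K,N))$.

Divide the blocks into $\lfloor L\rfloor$ consecutive groups of nearly equal size, and attach the leftover rows to the last group. Label the groups cyclically by $k=1,\dots,p$. In a group with label $k$, place the construction as follows:

- If $p\ge3$, use two coordinates from $\{1,\dots,p\}\setminus\{k\}$.
- If $p=2$, use coordinate $3-k$ as its first coordinate and coordinate $3$ as its second.

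Give the unused coordinates mean zero under $\Pi_0$ and independent $\mathsf N(0,b)$ means under $\Pi_1$. Then add $1$ to coordinate $k$ of every mean in the group, under both priors.

The divergence is unchanged, and the last column of $M$ still vanishes under $\Pi_0$. For $p\ge3$, changes at block boundaries were already counted. For $p=2$, at most $L=o(K)$ changes are added.

The random parts of the means are conditionally centered normal with variances at most $1/L$. With probability tending to one, they are therefore all bounded by $2$, and their sum of squares is at most $n/\sqrt L$.

We have $Z=MA$ for a fixed $d\times p$ matrix $A$ whose left kernel is spanned by $v_*$. Its first $p$ rows are linearly independent, because the last coordinate of $v_*$ is non-zero. Each group has $(1+o(1))n/\lfloor L\rfloor$ rows. So, with probability tending to one, the design restrictions hold with
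$$
\Delta=p^{-1}\sum_{k\le p}A_{k,\bullet}^\top A_{k,\bullet}
$$
and some $\delta_n\to0$. The second case in the proof of Lemma A.1 now applies to the restricted hypotheses. ∎

**Proof of Corollary 4.4.** The priors of A.4 are defined for every $d\ge2$. Since both $u^0$ and $u^1$ lie in $\mathcal A$, both priors give at most $K$ changepoints. The total variation distance between their mixtures tends to zero, while their variances are $1+b$ and $1$. No number is within relative error $b/4$ of both values, and $n^{-\epsilon}\sqrt{K/n}=o(b)$. ∎
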